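\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\low}{\operatorname{low}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\title{The Hypervolume Indicator Hessian Matrix beyond Three Objectives:\\
Near-Optimal Time Complexity and Exact Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods for hypervolume maximization need the Hessian matrix of the
hypervolume indicator of $n$ points in an $m$-dimensional objective space. Deutz,
Emmerich and Wang computed it in $O(n\log n)$ time for $m=3$ and asked for
efficient algorithms for more objectives and for higher derivatives. We compute
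the whole matrix in time $O(n^2+n^{\lfloor 2m/3\rfloor/2+\varepsilon})$ for every
fixed $m$ and $\varepsilon>0$. This determines the worst-case complexity as
$\Theta(n^2)$ for $m=4,5$, and its exponent as $2$ for $m=6,7$. For $m=8$ and
$m=10$, our exponents $5/2$ and $3$ are optimal among combinatorial algorithms
under the combinatorial clique hypothesis. The algorithm extends to derivatives
of any order $q\ge2$, and its exponent is unconditionally optimal whenever
$2q\le m\le 3q+1$. We also count the non-zero entries exactly. For $m=3$ their
maximum number is $18n-24$, which corrects the earlier bound $12n-6$. For $m=4$
it is $(3+o(1))n^2$, which disproves the conjectured linear growth.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
Symbol & Description\\
\hline
$m$, $n$, $q$ & number of objectives, number of points, order of the derivative\\
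$\mathbf{Y}\in\R^{nm}$, $\mathbf{r}\in\R^m$ & concatenated points, reference point\\
$\HH$ & hypervolume indicator as a function of $\mathbf{Y}$\\
$\le$, $\vee$ & componentwise order and maximum\\
$[a..b]$, $x_Q$ & integer interval, components of $x$ with index in $Q$\\
$\gamma$ & the exponent $\frac12\lfloor 2m/3\rfloor$\\
\hline
\end{tabular}
\caption{Notation.}
\end{table}

We consider the minimization of $m\ge3$ objectives. Let
$\y^{(1)},\dots,\y^{(n)}\in\R^m$ lie strictly below a reference point $\mathbf r$
in every coordinate. Their hypervolume indicator is the Lebesgue measure
\[
\HH(\mathbf Y)=\lambda_m\Bigl(\bigcup_{i=1}^n\prod_{k=1}^m[y^{(i)}_k,r_k)\Bigr).
\]
Throughout, the points are in \emph{general position}: no two of them agree in
any objective. Then $\HH$ is a polynomial near $\mathbf Y$, and its Hessian is an
$nm\times nm$ matrix. The Hessian in the decision space follows by the chain rule
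\cite{DEW22}. We count arithmetic operations and comparisons at unit cost, and
treat $m$, $q$ and $\varepsilon$ as constants.

The gradient of $\HH$ was studied in \cite{ED14} and the bi-objective Hessian in
\cite{SSW20}. Deutz, Emmerich and Wang \cite{DEW22} gave an $O(n\log n)$ sweep
for $m=3$, and stated that at most $12n-6$ entries are non-zero in this case. For
general $m$ they expressed each entry as a hypervolume contribution in dimension
$m-2$, and conjectured that the number of non-zero entries stays linear in $n$.

For the \emph{value} of $\HH$ with $m\ge4$, the best published bound is Chan's
$O(n^{m/3}\operatorname{polylog}n)$ \cite{Cha13}; see the recent account in
\cite{Emm26}. Published tools give two ways to improve on evaluating the Hessian
entry by entry. One can differentiate a decomposition of the dominated region
into $O(n^{\lfloor m/2\rfloor})$ boxes \cite{KRSV08}. Alternatively, each column
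is a gradient in dimension $m-1$ \cite{DEW22}, so reverse differentiation
\cite{BS83} of Chan's algorithm gives the exponent $(m+2)/3$. We know of nothing
faster. In this work we obtain the exponent $\max\{2,\gamma+\varepsilon\}$; see
Table~\ref{tab:exp}. Since $\gamma\le m/3$, for $m\ge6$ the whole matrix costs at
most a factor $n^\varepsilon$ more than Chan's bound for a single value, and it
costs less when $3\nmid m$.

\begin{table}[t]
\centering
\begin{tabular}{|l|ccccccc|}
\hline
$m$ & 4&5&6&7&8&9&10\\
\hline
Entry by entry \cite{DEW22}, using \cite{Cha13} & 3&3&10/3&11/3&4&13/3&14/3\\
Best combination of published tools & 2&2&8/3&3&10/3&11/3&4\\
Theorem~\ref{thm:main} & 2&2&\textbf{2}&\textbf{2}&\textbf{5/2}&\textbf{3}&\textbf{3}\\
Lower bounds (Theorems~\ref{thm:dense} and~\ref{thm:clique}) & 2&2&2&2&$5/2^*$&$5/2^*$&$3^*$\\
\hline
\end{tabular}
\caption{Exponents of $n$ for computing the Hessian, ignoring factors
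$n^\varepsilon$. Starred bounds are conditional and concern combinatorial
algorithms only.}\label{tab:exp}
\end{table}

Section~\ref{sec:sections} expresses all derivatives through volumes of sections
of the dominated region. Section~\ref{sec:sparse} counts the non-zero entries.
Section~\ref{sec:alg} proves the main theorem and the reduction from clique
detection. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:out}
summarizes the results and open questions.

\section{General Construction of the Derivatives via Section Volumes}
\label{sec:sections}

Let $z_{k,1}<\dots<z_{k,n}$ be the sorted values of objective $k$. Put
$z_{k,n+1}=r_k$ and $w_k(a)=z_{k,a+1}-z_{k,a}$. Replacing coordinates by ranks
turns the points into a set $P\subset[1..n]^m$. Let $U_P(x)=1$ if no $p\in P$
satisfies $p\le x$, and $U_P(x)=0$ otherwise. For $Q\subseteq[1..m]$ and
$a\in[0..n]^Q$ define
\[
M_Q(a)=\sum_{x\in[1..n]^m:\ x_Q=a}(1-U_P(x))\prod_{k\notin Q}w_k(x_k).
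\]
This is the volume of the section of the dominated region obtained by fixing each
coordinate $k\in Q$ anywhere in $[z_{k,a_k},z_{k,a_k+1})$, where
$z_{k,0}=-\infty$. In particular $M_\emptyset=\HH$.

\begin{lemma}\label{lem:diff}
A partial derivative of $\HH$ that uses the same objective twice is zero. For
$a\in[1..n]^Q$,
\[
\frac{\partial^{|Q|}\HH}{\prod_{k\in Q}\partial z_{k,a_k}}
=\sum_{A\subseteq Q}(-1)^{|Q|-|A|}M_Q(a-\one_A).
\]
Hence the table $M_Q$ and the table of these derivatives can be computed from
each other in $O(n^{|Q|})$ time.
\end{lemma}
\begin{proof}
The set $P$ is constant near $\mathbf Y$. So $M_\emptyset$ is affine in the
coordinates of each single objective, and the formula follows from
$\partial w_k(x)/\partial z_{k,a}=\one\{x=a-1\}-\one\{x=a\}$. Since $M_Q$
vanishes when an argument is $0$, prefix sums invert the differences.
\end{proof}

\section{Sparsity of the Hessian Matrix in 3-D and Beyond}\label{sec:sparse}

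Dominated points do not affect $\HH$ near $\mathbf Y$, so we may discard them.
Let $\Gamma$ be the graph in which $i\ne j$ are adjacent if no third point is
$\le\y^{(i)}\vee\y^{(j)}$. This is the graph of the Scarf complex \cite{BPS98}.
Let $\nu_{ij}$ be the number of $k$ with $y^{(i)}_k>y^{(j)}_k$.

\begin{theorem}[Number of non-zero entries]\label{thm:count}
For $n$ mutually non-dominated points, the Hessian has exactly
\[
m(m-1)n+2\sum_{\{i,j\}\in\Gamma}\nu_{ij}(m-\nu_{ij})
\]
non-zero entries.
\end{theorem}
\begin{proof}
Consider $\partial^2\HH/\partial y^{(i)}_k\partial y^{(j)}_l$ with $k\ne l$. Let
$A$ index the points with $y_k<y^{(i)}_k$ and $y_l<y^{(j)}_l$, and let $V$ denote
hypervolume after deleting the objectives $k$ and $l$. If $i=j$,
Lemma~\ref{lem:diff} gives $V(A\cup\{i\})-V(A)$. This is positive because
$\y^{(i)}$ is non-dominated.

If $i\neq j$, the four terms in Lemma~\ref{lem:diff} cancel in pairs unless
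$y^{(i)}_k>y^{(j)}_k$ and $y^{(j)}_l>y^{(i)}_l$. For these $\nu_{ij}(m-\nu_{ij})$
pairs $(k,l)$ the entry is
\[
V(A\cup\{i,j\})-V(A\cup\{i\})-V(A\cup\{j\})+V(A).
\]
Up to sign, this is the projected volume dominated by $\y^{(i)}\vee\y^{(j)}$ and
by no point of $A$. It vanishes exactly when some point of $A$ is
$\le\y^{(i)}\vee\y^{(j)}$ in the projection, that is, when $\{i,j\}\notin\Gamma$.
\end{proof}

The \emph{dimension} of a graph is the order dimension of its vertex--edge
incidence poset. Graphs of dimension at most $3$ are planar \cite{Sch89}. The
maximum number of edges of an $n$-vertex graph of dimension at most $4$ is
$(3/8+o(1))n^2$ \cite{AFT99}.

\begin{corollary}\label{cor:sparse}
The maximum number of non-zero entries is $18n-24$ for $m=3$ and $n\ge3$. It is
$(3+o(1))n^2$ for $m=4$.
\end{corollary}
\begin{proof}
The map $i\mapsto\y^{(i)}$, $\{i,j\}\mapsto\y^{(i)}\vee\y^{(j)}$ embeds the
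incidence poset of $\Gamma$ in $\R^m$, so $\Gamma$ has dimension at most $m$. An
edge contributes $4$ entries if $m=3$, and at most $8$ if $m=4$. This gives the
upper bounds $6n+4(3n-6)$ and $(3+o(1))n^2$.

For $m=3$ take the points $(j,j,n-j)$, $j\in[1..n-2]$, together with $(n,0,0)$
and $(0,n,1)$. The first $n-2$ points form a path in $\Gamma$, and each of the
last two is adjacent to all other points. So $\Gamma$ has $3n-6$ edges.

For $m=4$ take an extremal graph of dimension at most $4$. Use as coordinates the
positions of its vertices in four linear extensions that realize its incidence
poset. These points are mutually non-dominated, and $\Gamma$ contains the graph.
Given $i$ and $k$, at most one neighbor of $i$ exceeds $\y^{(i)}$ in objective
$k$ only: of two such points, the one with smaller $k$-th coordinate would block
the edge to the other. Hence all but $4n$ edges have $\nu_{ij}=2$ and contribute
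$8$ entries.
\end{proof}

\begin{theorem}[Dense derivative tensors]\label{thm:dense}
If $m\ge2q$, the derivative tensor of order $q$ can have at least
$\lfloor n/q\rfloor^q$ non-zero entries.
\end{theorem}
\begin{proof}
We use the standard product of staircases. Put $N=\lfloor n/q\rfloor$ and
$r_k=N+1$ for all $k$. For $i\in[1..q]$ and $j\in[1..N]$ take the point with
$(y_{2i-1},y_{2i})=(j,N+1-j)$ and zeros elsewhere. Fix coordinate $2i-1$ at
$j_i+\frac12$, where $j_i\in[0..N]$, for every $i$. The non-dominated part of
this section of $[0,N+1)^m$ has volume $(N+1)^{m-2q}\prod_i(N+1-j_i)$. All $N^q$
mixed differences of this function are non-zero. By continuity, they remain so
when the zero coordinates are replaced by distinct small positive numbers. Now
apply Lemma~\ref{lem:diff}, and add $n-qN$ dominated points.
\end{proof}

\section{Computation of the $m$-Dimensional Hypervolume Hessian Matrix}
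\label{sec:alg}

\begin{theorem}[Time complexity]\label{thm:main}
Fix $m\ge3$, $q\in[2..m]$ and $\varepsilon>0$, and let
$\gamma=\frac12\lfloor2m/3\rfloor$. All partial derivatives of $\HH$ of order $q$
can be computed exactly and deterministically in time
\[
O(n^q+n^{\gamma+\varepsilon}).
\]
\end{theorem}

We evaluate the linear form $\sum_aW(a)M_Q(a)$ by divide and conquer and recover
its coefficients in one backward pass. As in Chan's algorithm \cite{Cha13}, which
improved on Bringmann's \cite{Bri10}, a point that constrains at most two
coordinates of the current box is absorbed into the integrand. There are two new
ingredients. We split boxes with signs, which exploits the monotonicity of $U_P$
(Sections~\ref{sec:sets} and~\ref{sec:split}). We also carry an arbitrary table
$W$ through Chan's elimination of variables without increasing its number of
arguments (Section~\ref{sec:compress}).

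\subsection{Two lemmas on weighted set systems}\label{sec:sets}

Given weights $\omega_S\ge0$ on the subsets $S$ of a finite set, define
\[
\mu(C)=\sum_{S\supseteq C}\omega_S,\qquad \delta_k=1-\mu(\{k\}),\qquad
\varphi(C)=\mu(C)+\sum_{k\in C}\delta_k .
\]
The function $\varphi$ is supermodular and equals $1$ on singletons. We call a
non-empty set $C$ \emph{heavy} if $\varphi(C)>1$.

\begin{lemma}\label{lem:light}
Let the weights be supported on subsets of $[1..m]$ of size at least $3$, with
total $\gamma$ and with all $\delta_k\ge0$. Then some $T$ with $\omega_T>0$ has
no heavy subset.
\end{lemma}
\begin{proof}
We have $\sum_k\delta_k=m-\sum_S\omega_S|S|$. For $|C|\ge4$ this gives
\[
\varphi(C)\le\sum_S\omega_S(|S|-3)+\sum_k\delta_k=m-3\gamma\le1 .
\]
So heavy sets have size $2$ or $3$. If a heavy set $C$ meets a minimal heavy set
$C'$, then $C\cup C'$ is heavy: either $C'\subseteq C$, or
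$\varphi(C\cap C')\le1$ and supermodularity applies. Therefore the connected
components $C_1,\dots,C_t$ of the family of minimal heavy sets are disjoint heavy
sets.

Suppose that every $S$ of positive weight has a heavy subset. Then $t\ge1$, and
each such $S$ has $|S\cap C_i|\ge2$ for some $i$. Now
\[
\sum_S\omega_S\min\{|S\cap C_i|,|C_i|-1\}=|C_i|-\varphi(C_i)<|C_i|-1 .
\]
Since $|C_i|\le3$, the sets with $|S\cap C_i|\ge2$ have total weight less than
$1$. Hence $\gamma<t$. On the other hand, $S$ contains at most
$\lfloor|S|/2\rfloor\le|S|-2$ of the $C_i$, so
\[
t<\sum_i\varphi(C_i)\le\sum_S\omega_S(|S|-2)+\sum_k\delta_k=m-2\gamma .
\]
As $m-2\gamma$ is an integer, $t\le m-2\gamma-1\le\gamma$, a contradiction.
\end{proof}

The next lemma extends the fractional form of Shearer's inequality
\cite{CGFS86,Fri04}, which is the case where all $\delta_k=0$. Its proof uses the
standard uncrossing technique. We write $T-k$ for $T\setminus\{k\}$.

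\begin{lemma}\label{lem:shearer}
Let $|T|\ge2$, and let weights on the subsets of $T$ have all $\delta_k\ge0$ and
no heavy set. Then every submodular function $h$ with $h(\emptyset)=0$ satisfies
\[
h(T)\le\sum_S\omega_Sh(S)+\sum_{k\in T}\delta_k\bigl(h(T)-h(T-k)\bigr).
\]
\end{lemma}
\begin{proof}
Equality holds for additive $h$. After subtracting an additive function we may
therefore assume
\begin{equation}\label{eq:tight}
h(T-k)=h(T)\quad\text{for all }k\in T.
\end{equation}
We use induction on $|T|$. Consider all weight systems with the same total, the
same $\delta_k$, no heavy set, and no larger value of $\sum_S\omega_Sh(S)$. They
form a compact set, so we may assume that $\omega$ maximizes
$\sum_S\omega_S|S|^2$ among them.

\emph{Case 1: $\varphi(C)=1$ for some $C$ with $2\le|C|<|T|$.} Put
$A=T\setminus C$. On subsets of $C$ define $h_1(S)=h(S\cup A)-h(A)$. On subsets
of $A\cup\{*\}$ define
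\[
h_2(S)=h(S),\qquad h_2(S\cup\{*\})=h(S\cup C)-h_1(C)\qquad(S\subseteq A).
\]
Both functions are submodular, vanish on $\emptyset$, and satisfy
\eqref{eq:tight} on their ground sets. For $S\subseteq T$ let
$\bar S=(S\cap A)\cup\{*\}$ if $C\subseteq S$, and $\bar S=S\cap A$ otherwise.
Then $h(S)\ge h_1(S\cap C)+h_2(\bar S)$. This is an equality if $C\subseteq S$,
and otherwise it is submodularity for $S$ and $A$.

Moving the weights along $S\mapsto S\cap C$ preserves $\delta_k$ and $\varphi$ on
$C$. Moving them along $S\mapsto\bar S$ gives
$\delta_*=1-\mu(C)=\sum_{k\in C}\delta_k\ge0$, and so preserves $\varphi$ when
$*$ is read as $C$. Induction applies to both systems and yields
$\sum_S\omega_Sh(S)\ge h_1(C)+h_2(A\cup\{*\})=h(T)$.

\emph{Case 2: there is no such $C$.} This includes $|T|=2$. Suppose that $S,S'$
are incomparable, have positive weight, and satisfy $S\cup S'\ne T$. Move a small
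equal weight from $S,S'$ to $S\cap S',S\cup S'$. This preserves all $\delta_k$
and $\varphi(T)$, creates no heavy set, and does not increase
$\sum_S\omega_Sh(S)$. It increases $\sum_S\omega_S|S|^2$, which is impossible.

Hence, for each $k$, the sets of positive weight that omit $k$ form a chain.
Choose $l\ne k$ that lies in no member of this chain except possibly $T-k$. Then
\[
\omega_{T-k}=\mu(\{l\})-\mu(\{k,l\})=\delta_k+1-\varphi(\{k,l\})\ge\delta_k .
\]
For every $k$, move weight $\delta_k$ from $T-k$ to $T$. By \eqref{eq:tight} this
leaves $\sum_S\omega_Sh(S)$ unchanged, and now every element is covered with
weight exactly $1$. Identify $T$ with $[1..|T|]$. Submodularity gives
$h(S)\ge\sum_{k\in S}(h([1..k])-h([1..k-1]))$, and the weighted sum of the
right-hand sides is $h(T)$.
\end{proof}

\subsection{Signed splittings of a box}\label{sec:split}

From now on $P$ is a finite multiset of integer points, and ties are allowed. Let
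$B=\prod_k[a_k..b_k]$. A point $p\le b$ has \emph{type} $\{k:p_k>a_k\}$ in $B$.
Other points dominate nothing in $B$ and have no type. A type is \emph{hard} if
it has at least three elements, and a point is hard if its type is. Let $n_S(B)$
count the points of type $S$.

Let $\rho>2^m$ be a power of two, to be chosen later, and put
\[
\sigma=\rho^{-m},\qquad \eta=1/\lceil\ln^2\sigma\rceil,\qquad
R=(2^m/\eta)^{1/\eta},\qquad \Lambda=2^m(1+\log_2\rho).
\]
We measure the size of a subproblem by
\[
\Phi(B)=\Bigl(\sum_{|S|\ge3}\bigl(R^{|S|}n_S(B)\bigr)^\eta\Bigr)^{1/\eta}.
\]
This lies between the number of hard points and a constant multiple of that
number. A \emph{splitting} of a box $G$ is a family of boxes $B\subseteq G$ with
integers $c_B$ such that $U_P=\sum_Bc_B\one_BU_P$ on $G$. We use two kinds.

\paragraph{The splitting for an axis $k$.}
For each hard type $S\ni k$ that occurs in $G$, sort the $k$-th coordinates of
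its points. Mark those in positions $\lceil j2^mn_S(G)/\rho\rceil$ for
$1\le j<\rho/2^m$. Cut the $k$-th side of $G$ into intervals, called
\emph{slabs}, by starting a new one at each marked value. There are at most
$\rho$ slabs, numbered in increasing order from $1$. For every slab $[a..b]$ and
every hard type $S\ni k$,
\begin{equation}\label{eq:slab}
\text{at most }2^mn_S(G)/\rho\text{ points of type $S$ in $G$ have }a<p_k\le b .
\end{equation}
The splitting consists of the resulting parts of $G$, each with coefficient $1$.

\paragraph{The splitting for a hard type $T$.}
The slabs of the axes in $T$ cut $G$ into cells with indices in $[1..\rho]^T$.
Let $D$ be the set of indices of the cells whose lower corner is not $\ge$ any
point of type $T$. Then $D$ is downward closed, and $U_P$ vanishes on all other
cells.

We expand $\one_D$ in the intervals of Fenwick's tree \cite{Fen94}. Let $\low(j)$
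be the largest power of two dividing $j$, and put $I(j)=[j-\low(j)+1..j]$ and
$j^+=j+\low(j)$. The $j$ with $x\in I(j)$ arise by rounding $x$ up to multiples
of powers of two, so they are $x,x^+,x^{++},\dots$. Thus
$F(x)=\sum_{j:\,x\in I(j)}(F(j)-F(j^+))$ for every finitely supported $F$.
Applying this on each axis gives
\[
\one_D=\sum_jc_j\one_{\prod_{k\in T}I(j_k)},\qquad
c_j=\sum_{A\subseteq T}(-1)^{|A|}\one_D(j^A),
\]
where $j^A$ has $j_k^+$ in place of $j_k$ for $k\in A$. The set
$J=\{j:c_j\ne0\}$ is contained in $D$, because $D$ is downward closed. For
$j\in J$ let $B_j$ be the union of the cells with index in $\prod_kI(j_k)$. The
boxes $B_j$ with coefficients $c_j$ form a splitting. It has two properties.
\begin{enumerate}
\item[(a)] \emph{At most $\Lambda$ elements of $J$ agree in all components other
than the $k$-th.} Fix those components. If $c_j\neq0$, then on one of $2^{|T|-1}$
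fixed lines in direction $k$, the last position $t$ in $D$ satisfies
$j_k\le t<j_k^+$. The line and the value of $\low(j_k)$ determine $j_k$.
\item[(b)] \emph{At most $m2^mn_T(G)/\rho$ points of type $T$ in $G$ have a type
in $B_j$.} Such a point is $\le$ the upper corner of cell $j$. It is not $\le$
the lower corner, since $j\in D$. So it is counted by \eqref{eq:slab} for one of
the slabs $j_k$, $k\in T$.
\end{enumerate}

\begin{lemma}\label{lem:split}
Let $K\ge1$, and let $\rho$ be sufficiently large in terms of $m$, $\varepsilon$
and $K$. Whenever $\Phi(G)>0$, one of the at most $m+2^m$ splittings above
satisfies
\[
\sum_B\Phi(B)^{\gamma+\varepsilon}\le\Phi(G)^{\gamma+\varepsilon}/K .
\]
\end{lemma}
\begin{proof}
All sums and products over $S$ range over hard types. The numbers
$\theta_S=(R^{|S|}n_S(G)/\Phi(G))^\eta$ sum to $1$. For $B\subseteq G$, consider
the fraction of the points of type $S$ in $G$ that still have type $S$ in $B$.
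Let $\beta_S(B)$ be the maximum of this fraction and $\sigma$, with
$\beta_S(B)=1$ if $n_S(G)=0$.

\emph{Step 1: a product bound for $\Phi$.} Types can only shrink, so
$n_S(B)\le\beta_S(B)n_S(G)+\sum_{S'\supsetneq S}n_{S'}(G)$. By subadditivity of
$t\mapsto t^\eta$,
\[
\Bigl(\frac{\Phi(B)}{\Phi(G)}\Bigr)^{\eta}
\le\sum_S\theta_S\beta_S(B)^\eta+2^mR^{-\eta}
\le1+\eta\Bigl(2+\sum_S\theta_S\ln\beta_S(B)\Bigr).
\]
The second inequality uses $e^u\le1+u+u^2$ for $u\le0$, together with
$\eta\ln^2\sigma\le1$ and $2^mR^{-\eta}=\eta$. Hence
$\Phi(B)/\Phi(G)\le e^2\prod_S\beta_S(B)^{\theta_S}$.

Put $\tau=2^{-m}\varepsilon/(2\gamma+\varepsilon)$. The values $\theta_S\ge\tau$
sum to at least $\gamma/(\gamma+\varepsilon/2)$. Let $\omega_S$ be proportional
to $\theta_S$ on these types and zero elsewhere, with total $\gamma$. Then
$\omega_S\le(\gamma+\varepsilon/2)\theta_S$. For every $T$ with $\omega_T>0$ we
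obtain
\[
\Bigl(\frac{\Phi(B)}{\Phi(G)}\Bigr)^{\gamma+\varepsilon}
\le e^{2(\gamma+\varepsilon)}\,\beta_T(B)^{\varepsilon\tau/2}
\prod_S\beta_S(B)^{\omega_S}.
\]
Here $\tau$ does not depend on $\rho$, and $\Lambda=O(\log\rho)$. So it suffices
to find such a $T$ and a splitting with
\begin{equation}\label{eq:goal}
\beta_T(B)\le m2^m/\rho\ \text{ for all }B,\qquad
Z:=\sum_B\prod_S\beta_S(B)^{\omega_S}\le\Lambda^{m(\gamma+1)} .
\end{equation}

\emph{Step 2: the case $\mu(\{k\})\ge1$ for some $k$.} Use the splitting for axis
$k$, and any $T\ni k$ of positive weight. By \eqref{eq:slab},
$\beta_S(B)\le2^m/\rho$ for all $S\ni k$ of positive weight. Thus
$Z\le\rho(2^m/\rho)^{\mu(\{k\})}\le2^m$, and \eqref{eq:goal} holds.

\emph{Step 3: the remaining case.} Now all $\delta_k>0$. Take $T$ from
Lemma~\ref{lem:light} and use its splitting. Property (b) gives the first part of
\eqref{eq:goal}. For the second part we may assume $J\ne\emptyset$.

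Let $\omega_S>0$ and $u\in[1..\rho]^{S\cap T}$. Define $\psi_S(u)$ as $\sigma$
plus the fraction of the points of type $S$ in $G$ whose $k$-th coordinate lies
in a slab with index in $I(u_k)$ for every $k\in S\cap T$. Then
$\beta_S(B_j)\le\psi_S(j_{S\cap T})$. An index lies in at most $1+\log_2\rho$ of
the intervals $I(1),\dots,I(\rho)$, so
$\sum_u\psi_S(u)\le1+(1+\log_2\rho)^m\le\Lambda^m$.

Let $X$ take the value $j\in J$ with probability
$Z^{-1}\prod_S\beta_S(B_j)^{\omega_S}$. For $A\subseteq T$ let $h(A)$ be the
entropy of $X_A$, in natural logarithms. This function is submodular. Jensen's
inequality gives $h(S\cap T)+\mathbb E\ln\psi_S(X_{S\cap T})\le m\ln\Lambda$.
Therefore
\[
\ln Z=h(T)+\sum_S\omega_S\,\mathbb E\ln\beta_S(B_X)
\le h(T)-\sum_S\omega_Sh(S\cap T)+\gamma m\ln\Lambda .
\]
Moving the weights along $S\mapsto S\cap T$ preserves $\delta_k$ and $\varphi$ on
$T$, so Lemma~\ref{lem:shearer} applies. By (a), each conditional entropy
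$h(T)-h(T-k)$ is at most $\ln\Lambda$. Since $\delta_k\le1$, we get
$\ln Z\le m(\gamma+1)\ln\Lambda$.
\end{proof}

\subsection{Compression of the integrand}\label{sec:compress}

A \emph{link} is a condition $f_1(x_k)\le f_2(x_l)$, where each of $f_1,f_2$ is
integer-valued and either non-decreasing or non-increasing. A \emph{term} on a
box is a function
\[
g(x)=W(x_Q)\,L(x)\prod_kv_k(x_k),\qquad|Q|\le q,
\]
where $W$ and the $v_k$ are arbitrary tables and $L$ is the indicator of a
conjunction of links. Without $W$, these are the summands of Chan's basic
functions \cite{Cha13}.

A link with $k=l$ can be absorbed into $v_k$. A link with $k\ne l$ can be solved
for either variable. Solved for $x_k$, it reads $x_k\le f(x_l)$ or
$x_k\ge f(x_l)$ with $f$ monotone. Links that agree in $(k,l)$, in the direction
of the inequality and in the direction of monotonicity merge by a pointwise
minimum or maximum. We always merge, so the number of links is bounded in terms
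of the number of variables.

\begin{lemma}\label{lem:compress}
There is a constant $K_0$, depending only on $m$, with the following property.
Let $g$ be a term on an $m$-dimensional box whose sides have at most $s$
elements. Let $\pi=(\pi_1,\dots,\pi_m)$ consist of non-decreasing maps of the
sides onto integer intervals. Then $\xi\mapsto\sum_{x:\,\pi(x)=\xi}g(x)$ is a sum
of at most $K_0$ terms, computable in $O(s^q)$ time. The new tables $W$ are
computed from the old one by linear operations, and nothing else in the
computation depends on the entries of $W$.
\end{lemma}
\begin{proof}
Introduce the variables $\xi_k$ with the links $\pi_k(x_k)\le\xi_k$ and
$\xi_k\le\pi_k(x_k)$. We sum out $x_1,\dots,x_m$ in turn.

To sum out $x_k$, solve all links that contain it for $x_k$. Together with the
ends of its range, they give a bounded number of lower and upper bounds. Each
bound is a monotone function of one other variable. Distinguish cases according
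to the first largest lower bound $f_1(x_i)$ and the first smallest upper bound
$f_2(x_l)$, and require $f_1(x_i)\le f_2(x_l)$. These cases are disjoint. Each is
a conjunction of links, because $f<f'$ means $f+1\le f'$.

In each case the factors that contain $x_k$ sum to
$\Omega(f_2(x_l))-\Omega(f_1(x_i)-1)$, where $\Omega$ is their prefix sum in
$x_k$. If $k\notin Q$, then $\Omega(t)=\sum_{x_k\le t}v_k(x_k)$, and
$\Omega(f_2(x_l))$ is absorbed into $v_l$. If $k\in Q$, then
$\Omega(t)=\sum_{x_k\le t}v_k(x_k)W(x_Q)$. In this case $\Omega(f_2(x_l))$ is a
table in the at most $q$ variables $(Q-k)\cup\{l\}$, and it replaces $W$. The
other summand is treated alike, so each case gives two terms.

At most $2m$ variables occur, so the number of terms is bounded in terms of $m$.
Each operation on tables takes $O(s^q)$ time. Each operation on links takes
$O(s^2)$ time, and $q\ge2$.
\end{proof}

\subsection{The algorithm}

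Fix $\rho$ by Lemma~\ref{lem:split} with $K=4K_0$. We may assume that
$\varepsilon$ is rational.

\begin{algorithm}[ht]
\caption{\textsc{Sum}$(B,P,g)$}\label{alg:sum}
\KwIn{a box $B=\prod_k[a_k..b_k]$, a multiset $P$, a term $g$}
\KwOut{$\sum_{x\in B}g(x)U_P(x)$}
Restrict $g$ to $B$ and discard all $p\not\le b$\;
For each $p$ whose type lies in a pair $\{k,l\}$, add the link
$\one\{x_k\ge p_k\}\le\one\{x_l<p_l\}$ to $g$ and discard $p$\;
On each axis $k$, start an interval at $a_k$ and at every remaining $p_k>a_k$,
and let $\pi_k$ give the interval index\;
Put $G=\pi(B)$ and $P'=\{\pi(p\vee a):p\in P\}$, and compute the terms $g_i$ of
Lemma~\ref{lem:compress}\;
\lIf{$P'$ is empty}{\Return $\sum_ig_i(1,\dots,1)$}
Among the splittings of $G$ in Section~\ref{sec:split}, choose one that minimizes
$\sum_{B'}\Phi(B')^{\gamma+\varepsilon}$ up to a factor $2$\;
\Return $\sum_i\sum_{B'}c_{B'}\,\textsc{Sum}(B',P',g_i)$\;
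\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness of Alg.~\ref{alg:sum}.} On $B$, the link in line 2 is
equivalent to $p\not\le x$. For the remaining points, $U_P=U_{P'}\circ\pi$ on
$B$. If none remain, $G$ is a single point. So Lemma~\ref{lem:compress} and the
definition of a splitting show that the returned value is correct.

\emph{Running time.} The map $p\mapsto\pi(p\vee a)$ preserves types, so
$\Phi(G)=\Phi(B)$. Consider a call that reaches line 6, and put $s=|P'|+1$. Then
$s\le2\Phi(B)$, and the sides of $G$ have at most $s$ elements. There are $O(1)$
candidate boxes $B'$. They and their counts $n_S(B')$ are found in $O(s\log s)$
time, and the sums in line 6 are approximated from the counts in time
polylogarithmic in $s$. We charge lines 1--5 of the $O(1)$ child calls to this
call as well. Its cost is then $O(s^q)=O(\Phi(B)^\chi)$, where
$\chi=\max\{q,\gamma+\varepsilon\}$.

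By Lemma~\ref{lem:split}, the ratios $(\Phi(B')/\Phi(B))^{\gamma+\varepsilon}$
sum over all child calls to at most $K_0\cdot2/K=\frac12$. The same then holds
with the exponent $\chi$. So the sum of $\Phi^\chi$ at least halves from each
level of the recursion to the next. Since $\Phi\ge1$ in every call that recurses,
the recursion terminates. For $n$ points in $[1..n]^m$ the total time is
$O(n^\chi)$.

\emph{Recovering the derivatives.} For each $Q$ with $|Q|=q$, run
Alg.~\ref{alg:sum} on $[1..n]^m$, the rank vectors, and
$g=W(x_Q)\prod_{k\notin Q}w_k(x_k)$. Treat the entries of $W$ as indeterminates.
By Lemma~\ref{lem:compress}, they do not affect the control flow. The run thus
produces $O(n^\chi)$ instructions $u\leftarrow c'u'+c''u''$, with known numbers
$c',c''$, that compute
\[
\sum_{a\in[1..n]^Q}W(a)\Bigl(\prod_{k\notin Q}(r_k-z_{k,1})-M_Q(a)\Bigr).
\]
One backward pass yields all coefficients of this linear form, as in \cite{BS83}.
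Start with coefficient $1$ on the output and $0$ elsewhere, and visit the
instructions in reverse order. At each one, add $c'$ and $c''$ times the
coefficient of $u$ to those of $u'$ and $u''$. This gives $M_Q$ in $O(n^\chi)$
time, and Lemma~\ref{lem:diff} gives the derivatives.
\end{proof}

\begin{corollary}\label{cor:opt}
Let $q\ge2$. Listing the non-zero derivatives of order $q$ takes worst-case time
$\Theta(n^q)$ if $2q\le m\le3q-1$. For $m\in\{3q,3q+1\}$ it takes time
$\Omega(n^q)$ and $O(n^{q+\varepsilon})$ for every $\varepsilon>0$.
\end{corollary}
\begin{proof}
We have $\gamma<q$ in the first case and $\gamma=q$ in the second. Combine
Theorems~\ref{thm:dense} and~\ref{thm:main}.
\end{proof}

\subsection{A reduction from clique detection}

The next reduction builds on Chan's encoding of cliques by boxes \cite{Cha10} and
on Bringmann's use of two orthant coordinates for one box coordinate
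\cite{Bri13}. Together these spend two objectives per vertex of the clique. With
the Hessian, two of the vertices need only one objective each.

\begin{theorem}\label{thm:clique}
Let $m\ge4$, $\kappa=\lfloor m/2\rfloor+1$ and $\chi\ge2$. If the Hessian can be
computed in time $O(n^\chi)$, then a $\kappa$-clique in an $N$-vertex graph can
be detected in time $O(N^{2\chi})$.
\end{theorem}
\begin{proof}
Let the graph have vertex set $[0..N-1]$ and edge set $E$, and put $t=\kappa-2$.
Name the axes $u_0,v_0,\dots,u_t,v_t$, with one unused axis if $m$ is odd. All
reference coordinates equal $r=N^2+1$. Write $\bar a=N-1-a$ and
\[
\alpha_s(a,c)=N-1-c+s\,\one\{ac\in E\}\qquad(s\in\{0,1\}).
\]
This number lies in $[0..N]$ and is non-increasing in $c$. For each setting of
$3t$ switches $s_i,s_i',s_i''\in\{0,1\}$ we build an instance with $n=O(N^2)$
points. In the following list $i,j\in[1..t]$, and unlisted coordinates are $0$.
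\begin{enumerate}
\item $(u_i,v_i)=(Na,\,N(\bar a+s_i''))$ for $a\in[0..N-1+s_i'']$.
\item $(u_i,v_i,u_j,v_j)=(Na,N\bar a,Nb,N\bar b)$ for $i<j$ and $ab\notin E$,
including $a=b$.
\item $(u_i,v_i,u_0)=(Na+\alpha_{s_i}(a,c),\,N\bar a,\,c)$ and
$(u_i,v_i,v_0)=(Na,\,N\bar a+\alpha_{s_i'}(a,c),\,c)$ for all vertices $a,c$.
\end{enumerate}
Let $V(c,c')$ be the non-dominated volume in the section of $[0,r)^m$ at
$(u_0,v_0)=(c+\frac12,c'+\frac12)$. It is an integer. Increase all coordinates of
the points by distinct amounts below $1/(4nmr^m)$. This gives general position
and changes each $V(c,c')$ by less than $\frac12$. So Lemma~\ref{lem:diff} and
rounding yield all $V(c,c')$ from one Hessian, in $O(n^2)$ further time.

Now take the difference of $V(c,c')$ between the values $1$ and $0$ of every
switch. The points of the first kind dominate exactly where
$\lfloor u_i/N\rfloor+\lfloor v_i/N\rfloor\ge N-1+s_i''$ for some $i$. The
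differences in the $s_i''$ therefore leave only the blocks
\[
\lfloor u_i/N\rfloor=a_i,\qquad\lfloor v_i/N\rfloor=\bar a_i\qquad(i\in[1..t]),
\]
indexed by tuples of vertices. In such a block, a point of the second or third
kind with parameter $a$ on the axes $u_i,v_i$ matters only if $a\le a_i$ and
$\bar a\le\bar a_i$, that is, if $a=a_i$. So the block is entirely dominated
unless $a_1,\dots,a_t$ form a clique. If they do, its non-dominated volume is
\[
r^{m-2t-2}\prod_i\alpha_{s_i}(a_i,c)\,\alpha_{s_i'}(a_i,c').
\]
The remaining differences turn the product into
$\prod_i\one\{a_ic\in E\}\one\{a_ic'\in E\}$. Thus $8^t$ Hessians give, for all
$c,c'$, the number of ordered $t$-cliques in the common neighborhood of $c$ and
$c'$. A $\kappa$-clique exists exactly when this number is positive for some edge
$cc'$.
\end{proof}

For $m=8$ and $m=10$ we have $\kappa=2\gamma$. Any exponent below $\gamma$ would
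then detect $5$-cliques or $6$-cliques, respectively, polynomially faster than
exhaustive search. The combinatorial clique hypothesis (see \cite{Emm26}) asserts
that this is impossible without algebraic techniques such as fast matrix
multiplication, which Alg.~\ref{alg:sum} does not use. Theorem~\ref{thm:clique}
does not exclude an improvement by such techniques.

\section{Numerical Examples}\label{sec:ex}

Two small examples with $m=3$, both checkable by hand, illustrate
Theorem~\ref{thm:count}.
\begin{itemize}
\item Example 1: take $(1,1,3)$, $(2,2,2)$, $(4,0,0)$, $(0,4,1)$ and
$\mathbf r=(5,5,5)$. Here $\Gamma$ is complete, so there are $24+24=48$ non-zero
entries, whereas $12n-6=42$. The rows of the three objectives contain $17$, $16$
and $15$ of them.
\item Example 2: the third example of \cite{DEW22} consists of $(16,23,1)$,
$(14,32,2)$, $(12,27,3)$, $(10,21,4)$, $(8,33,5)$ and $(6.5,31,6)$. The edges of
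$\Gamma$ are $12,13,14,23,34,45,46,56$. So there are $36+32=68$ non-zero entries,
whereas $12n-6=66$.
\end{itemize}
The proof in \cite{DEW22} counts $6n-2$ entries in each of three sweeps, which
add up to $18n-6$ rather than $12n-6$. The $O(n\log n)$ time bound of that paper
is not affected.

\section{Discussion and Outlook}\label{sec:out}

We have established the following results.
\begin{enumerate}
\item The Hessian can be computed in time
$O(n^2+n^{\lfloor2m/3\rfloor/2+\varepsilon})$ (Theorem~\ref{thm:main}). Its
optimal exponent is $2$ for $4\le m\le7$ (Corollary~\ref{cor:opt}).
\item For combinatorial algorithms, and under the combinatorial clique
hypothesis, near-quadratic time ends at seven objectives. The optimal exponents
for $m=8$ and $m=10$ are then $5/2$ and $3$ (Theorem~\ref{thm:clique}).
\item The derivative tensor of order $q\ge2$ has optimal exponent $q$ for
$2q\le m\le3q+1$ (Corollary~\ref{cor:opt}).
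\item The maximum number of non-zero Hessian entries is $18n-24$ for $m=3$,
$(3+o(1))n^2$ for $m=4$, and $\Theta(n^2)$ for every $m\ge4$
(Corollary~\ref{cor:sparse} and Theorem~\ref{thm:dense}).
\end{enumerate}
Several questions remain open.
\begin{enumerate}
\item Our upper and lower bounds differ for $m=9$ and for $m\ge11$.
\item The constants in Alg.~\ref{alg:sum} are very large, and the backward pass
stores the whole computation. We have not implemented the algorithm. A practical
near-quadratic method for six or seven objectives would be useful.
\item Our bounds are worst-case bounds. Can a sparse Hessian for $m=6$ or $m=7$
be computed in time nearly linear in $n$ plus its number of non-zero entries?
\end{enumerate}

\end{document}
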